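# ALMOST SURE LIMIT POINTS OF THE BLOCKWISE BOOTSTRAP FOR EMPIRICAL PROCESSES WITH LONG BLOCKS

Claude

*Autonomous unpublished manuscript*

We find all subsequential limits, along almost every sample path, of the conditional law of the moving block bootstrap empirical process. The observations are stationary with a continuous marginal, and are either strongly mixing at a polynomial rate of order greater than 3 or absolutely regular at one of order greater than 1. The number of blocks $k_n$ tends to infinity more slowly than every power of $\log n$. If $k_n\sim c\log\log n$, the limits form an explicit nonrandom compact set of infinitely divisible laws. If $k_n=o(\log\log n)$, they are all the infinitely divisible laws on the support of the usual Gaussian limit. In the first case we also find the limit points of the bootstrap covariance kernel.

*AMS subject classifications.* Primary 62G09, 60F15; secondary 60F10, 60E07.

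*Key words and phrases.* Block bootstrap, empirical processes, cluster set, infinitely divisible laws, large deviations, mixing sequences.

## 1. Introduction

The moving block bootstrap of Künsch (1989) and Liu and Singh (1992) resamples $k$ blocks of $\ell$ consecutive observations from a stationary series of length $n\approx k\ell$. Naik-Nimbalkar and Rajarshi (1994) proved two theorems about the resulting empirical process $Z_n^*$ under strong mixing. When $\ell=O(n^{1/2-\varepsilon})$, each sequence of sample sizes has a subsequence along which the conditional law of $Z_n^*$ converges almost surely to the law of $Z$, the Gaussian limit of the ordinary empirical process. When $\ell=O(n^{1/4-\varepsilon})$, the whole sequence converges. Their main tool is the uniform consistency of the bootstrap covariance kernel.

Bühlmann (1994) obtained almost sure convergence for $\ell=O(n^{1/2-\varepsilon})$, and Peligrad (1998) weakened the mixing conditions. For the mean, Radulović (1996) showed that convergence in probability requires of the block length only that $\ell\to\infty$ and $\ell=o(n)$. Lahiri (2001) found random limit laws when $\ell$ is of order $n$. For Efron's bootstrap, Athreya (1987) found random infinitely divisible limits under infinite variance. Arcones and Giné (1989) showed that the resample size $n/\log\log n$ can separate the two modes of convergence.

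The first theorem of Naik-Nimbalkar and Rajarshi concerns subsequences chosen before the data are seen. One may ask what happens along the others. Suppose that the bootstrap converges in probability, and fix a typical sample path. Which laws does the bootstrap distribution approach infinitely often? We have not found this question in the literature.

In this paper we answer it for a continuous marginal, a polynomial mixing rate, and $k\to\infty$ more slowly than every power of $\log n$. The answer depends on the block lengths through one number, which equals $1/c$ when $k\sim c\log\log n$. For $0<c<\infty$, each limit point is the law of a Gaussian process plus an independent compensated Poisson integral. The first part has a cost of Szegő type, the second has a quadratic cost, and a law occurs exactly when it has such a representation with total cost at most $1/c$. Thus the bootstrap of a bounded statistic has non-Gaussian limit points, and rescaling by the bootstrap variance does not remove them. For $c=0$, every infinitely divisible law on the support of $Z$ occurs, as with the universal laws of Doeblin (1940).

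The passage from large deviations to limit points goes back to Strassen (1964). Cluster sets governed by a nonquadratic rate at a critical $\log\log n$ scale appear in Deheuvels and Mason (1990), for tail empirical processes. We use the eigenvalue asymptotics of Kac, Murdock and Szegő (1953) as Bryc and Dembo (1997) do for Gaussian quadratic forms. Our compactness argument follows the ideas of Lions (1984) and Mukherjee and Varadhan (2016).

Section 2 states the results. Section 3 proves a large deviation theorem for the bootstrap law itself when the partial sums are Brownian. Section 4 deduces the main results.

## 2. Assumptions and main results

Let $\{X_n\}$ be strictly stationary, with distribution function $F$, strong mixing coefficients $\alpha(n)$ and absolute regularity coefficients $\beta(n)$. Let $\ell=\ell_n$ be nonrandom and put $k=k_n=\lfloor n/\ell_n\rfloor$. We assume the following throughout.

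(a) Either $\alpha(n)=O(n^{-a})$ for some $a>3$, or $\beta(n)=O(n^{-a})$ for some $a>1$.

(b) $F$ is continuous.

(c) $k_n\to\infty$ and $\log k_n=o(\log\log n)$.

Condition (a) is implied by the mixing condition of Naik-Nimbalkar and Rajarshi. By (b), we may and do take $F$ uniform on $[0,1]$. We write $\|\cdot\|$ for the supremum norm and $F_n$ for the empirical distribution function. Let $Z$ be the centered Gaussian process with covariance
$$\mathcal K(s,t)=\sum_{i\in\mathbb Z}\operatorname{Cov}(1\{X_0\le s\},1\{X_i\le t\}).$$

Condition (a) is used only through the following known result. On a suitable probability space there is a $C[0,1]$-valued Brownian motion $W$, with $W(1)$ distributed as $Z$, such that for some $\lambda>0$,
$$\max_{m\le n}\|m(F_m-F)-W(m)\|=O\big(n^{1/2}(\log n)^{-\lambda}\big)\quad\text{a.s.}\tag{2.1}$$
Under strong mixing this is due to Berkes and Philipp (1977) and, for $a>3$, to Yoshihara (1979). Under absolute regularity it is due to Dedecker, Merlevède and Rio (2013).

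Let $H_j$ be the empirical distribution function of $X_{j+1},\dots,X_{j+\ell}$, and let $S_1,\dots,S_k$ be independent and uniform on $\{0,\dots,n-\ell\}$. A star on $E$, Var or Cov denotes conditioning on the data. Put
$$Z_n^*=\sqrt{\ell/k}\,\sum_{j=1}^k\big(H_{S_j}-E^*H_{S_j}\big),$$
and let $\mu_n^*$ be its conditional law. Besides weak convergence in $D[0,1]$, we use the stronger Wasserstein distance
$$\rho(\mu,\mu')=\inf\big\{(E\|Y-Y'\|^2)^{1/2}:Y\sim\mu,\ Y'\sim\mu'\big\}.$$

The block lengths enter through
$$\kappa_j=\min_{2^j\le n<2^{j+1}}k_n,\qquad \theta_0=\inf\Big\{\theta>0:\sum_je^{-\theta\kappa_j}<\infty\Big\}\in[0,\infty].\tag{2.2}$$
If $k_n/\log\log n\to c\in[0,\infty]$, then $\theta_0=1/c$.

We now describe the limit laws. Let $\mathbb H$ be the reproducing kernel Hilbert space of $\mathcal K$, with norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. Its closure $\mathbb S$ in $C[0,1]$ is the support of $Z$.

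*The Gaussian part.* For a bounded nonnegative operator $A$ on $\mathbb H$, let $G_A$ be the centered Gaussian process with covariance
$$\mathcal K_A(s,t)=\langle A\mathcal K(s,\cdot),\mathcal K(t,\cdot)\rangle.$$
Thus $G_{\mathrm{Id}}$ is distributed as $Z$. Put $\chi(\omega)=\{2\sin(\omega/2)/\omega\}^2$ and
$$\Lambda(t)=-\frac1{4\pi}\int_{\mathbb R}\log\{1-2t\chi(\omega)\}\,d\omega,\qquad I(v)=\sup_{t<1/2}\{tv-\Lambda(t)\}.\tag{2.3}$$
Let $\mathcal I(A)=\sum_iI(a_i)$ if $A$ has an orthonormal eigenbasis with eigenvalues $a_i$, and let $\mathcal I(A)=\infty$ otherwise.

*The Poisson part.* Let $\mathbb T$ be the disjoint union of two copies of $[0,\infty)$ and countably many copies of $\mathbb R$. The two half-lines will represent the ends of the sample. For $h\in L^2(\mathbb T;\mathbb H)$, put
$$Th(u)=\int_u^{u+1}h(s)\,ds,\qquad Y_h=\int_{\mathbb T}Th(u)\,\{N(du)-du\},$$
where $N$ is a Poisson process of unit rate on $\mathbb T$, independent of $G_A$. Then $Y_h$ is $\mathbb H$-valued, and $E|Y_h|^2=\|Th\|_2^2\le\|h\|_2^2$.

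Let $\mu_{A,h}$ be the law of $G_A+Y_h$, and define
$$J(A,h)=\mathcal I(A)+\tfrac12\|h\|_2^2,\qquad \mathcal C_\theta=\{\mu_{A,h}:J(A,h)\le\theta\}.\tag{2.4}$$

**THEOREM 2.1.** *Assume* (a)–(c) *and $\theta_0<\infty$. Then $\mathcal C_{\theta_0}$ is $\rho$-compact and, almost surely, $\rho(\mu_n^*,\mathcal C_{\theta_0})\to0$ and every member of $\mathcal C_{\theta_0}$ is the $\rho$-limit of a subsequence of $\{\mu_n^*\}$. In particular, $\mathcal C_{\theta_0}$ is almost surely the set of weak limit points.*

The set $\mathcal C_0$ consists of the law of $Z$ alone. For an example with $\theta_0>0$, take a unit vector $e\in\mathbb H$, $A=\mathrm{Id}$, and $h=xe1_{[0,1]}$ on one copy of $\mathbb R$, where $0<x\le\sqrt{2\theta_0}$. The theorem shows that the law of
$$Z+xe\,(V_1+\dots+V_M-1)\tag{2.5}$$
is a limit point. Here $M$ is Poisson with mean 2, the $V_i$ are uniform on $[0,1]$, and all the variables are independent.

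**THEOREM 2.2.** *Assume* (a)–(c) *and $\theta_0=\infty$. Then, almost surely, the set of weak limit points of $\{\mu_n^*\}$ is the set of all infinitely divisible laws on $\mathbb S$.*

Under either theorem, $\mu_n^*$ converges in probability to the law of $Z$; see Remark 4.1.

For the next result, let $\mathcal K_n^*$ be the conditional covariance kernel of $Z_n^*$. Put
$$\hat\sigma_n^2(s,t)=\operatorname{Var}^*[Z_n^*(t)-Z_n^*(s)],\qquad\sigma^2(s,t)=\operatorname{Var}[Z(t)-Z(s)].$$

**COROLLARY 2.1.** *Assume* (a)–(c) *and $0<\theta_0<\infty$. Let $v_-<1<v_+$ be the solutions of $I(v)=\theta_0$. Almost surely, the following hold.*

(i) *The limit points of $\{\mathcal K_n^*\}$ in the supremum norm are the kernels $\mathcal K_A$ with $\mathcal I(A)\le\theta_0$.*

(ii) *For every $(s,t)$, the set of limit points of $\hat\sigma_n^2(s,t)$ is $[v_-\sigma^2(s,t),\,v_+\sigma^2(s,t)]$. Moreover,*
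$$\limsup_{n\to\infty}\|\hat\sigma_n^2-\sigma^2\|=(v_+-1)\|\sigma^2\|.$$

(iii) *Whenever $\mathcal K(t,t)>0$, the conditional law of $Z_n^*(t)/\mathcal K_n^*(t,t)^{1/2}$ has a nonnormal limit point.*

(iv) *Every weak limit point of $\{\mu_n^*\}$ is mutually absolutely continuous with the law of $Z$.*

## 3. Preliminaries

The letters $C$ and $c$ now denote positive constants that may change from line to line. The standard facts on Gaussian measures that we use are in Bogachev (1998).

**LEMMA 3.1.** (i) *The derivative $\Lambda'$ increases from $0$ to $\infty$ on $(-\infty,\frac12)$. The function $I$ is convex, vanishes only at $1$, and tends to infinity at $0$ and at $\infty$. Also, $I(v)\sim\frac38(v-1)^2$ as $v\to1$, and $I(1-x)\ge I(1+x)$ for $0\le x\le1$.*

(ii) *With the supremum taken over finite orthonormal families $\{f_i\}$,*
$$\mathcal I(A)=\sup\sum_iI(\langle Af_i,f_i\rangle).\tag{3.1}$$
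*Hence $\mathcal I$ is convex, is lower semicontinuous for weak operator convergence, and does not increase under compression to a subspace. For $R\ge0$,*
$$\mathcal I(A+R)\le\mathcal I(A)+\tfrac12\operatorname{tr}R.\tag{3.2}$$

**PROOF.** (i) The function $\chi$ is the Fourier transform of $(1-|u|)_+$. Hence $\int\chi=2\pi$ and $\int\chi^2=4\pi/3$, so that $\Lambda'(0)=1$ and $\Lambda''(0)=4/3$. We have
$$\Lambda'(t)=\frac1{2\pi}\int\frac{\chi}{1-2t\chi}.$$
This tends to $0$ as $t\to-\infty$. It tends to $\infty$ as $t\uparrow\frac12$, because $1-\chi(\omega)\sim\omega^2/12$ at the origin. Also $\Lambda(-\infty)=-\infty$. Legendre duality now gives everything except the last inequality. That follows from $\Lambda(-t)+t\le\Lambda(t)-t$ for $0\le t<\frac12$, which holds because the Taylor coefficients of $\Lambda$ are nonnegative.

(ii) If $A$ has an eigenbasis, (3.1) follows from Jensen's and Bessel's inequalities. If the supremum is finite, the spectral subspace of $A$ for $\{|v-1|\ge\varepsilon\}$ is finite-dimensional for every $\varepsilon>0$, so $A$ has an eigenbasis. Finally, (2.3) gives $I(v+x)\le I(v)+x/2$ for $x\ge0$, and (3.2) follows. □

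By (3.1), the operators with $\mathcal I(A)\le\theta$ are bounded above, and bounded away from zero, uniformly.

Choose continuous linear functionals $y_i$ on $C[0,1]$ such that the $y_i(Z)$ form an orthonormal basis of the Gaussian space generated by $Z$. Put $e_i=E[y_i(Z)Z]$ and $\pi_dx=\sum_{i\le d}y_i(x)e_i$. On $\mathbb H$, the map $\pi_d$ is the orthogonal projection onto a subspace that we identify with $\mathbb R^d$. (If $\mathbb H$ is finite-dimensional, we stop at its dimension.) We have
$$\varepsilon_d^2:=E\|Z-\pi_dZ\|^2\to0,\qquad\|x-\pi_dx\|\le\varepsilon_d|x|\quad(x\in\mathbb H).$$
Together with Anderson's inequality, this gives
$$\rho(\mu_{A,h},\pi_d\mu_{A,h})\le\varepsilon_d\big(\|A\|_{\rm op}^{1/2}+\|h\|_2\big).\tag{3.3}$$

Let $\mathcal C_\theta^d$ be the set (2.4) formed with $\mathbb R^d$ in place of $\mathbb H$. Then $\pi_d\mathcal C_\theta\subset\mathcal C_\theta^d$. Conversely, extending $A$ by the identity shows that every member of $\mathcal C_\theta^d$ is within $\varepsilon_d$ of $\mathcal C_\theta$.

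We write $\psi(x)=e^{ix}-1-ix$, so that $E\exp(i\langle y,Y_h\rangle)=\exp\int\psi(\langle y,Th\rangle)$. Recall that in $\mathbb R^d$, convergence in $\rho$ is equivalent to weak convergence together with convergence of second moments.

**LEMMA 3.2.** *If $\limsup_nJ(A_n,h_n)\le\theta<\infty$, then a subsequence of $\{\mu_{A_n,h_n}\}$ converges in $\rho$ to a member of $\mathcal C_\theta$. The same holds for $\mathcal C_\theta^d$.*

**PROOF.** We pass to subsequences without comment. Assume that $\|h_n\|_2^2\to x$, and that $A_n\to A$ and $\int Th_n\otimes Th_n\to R$ in the weak operator topology. Then $\mathcal I(A)+x/2\le\theta$.

Divide $\mathbb T$ into unit cells. Let $c_{n,1}$ and $c_{n,2}$ be the initial cells of the two half-lines. Let $c_{n,3},c_{n,4},\dots$ be further distinct cells, chosen successively to have the largest energy $\int_c|h_n|^2$. A cell outside the first $M$ then has energy $O(1/M)$.

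By diagonalization, for each pair $i,j$, the signed distance between $c_{n,i}$ and $c_{n,j}$ is eventually constant or tends to infinity in absolute value. Here different components of $\mathbb T$ are infinitely far apart. Call $i$ and $j$ equivalent in the first case. Let $u_{n,p}$ be the left endpoint of the first cell of the $p$th class.

We may assume that $h_n(u_{n,p}+\cdot)$ converges weakly in $L^2$ on bounded intervals. The limit $h^{(p)}$ is defined on a half-line for $p=1,2$, and on a line for $p\ge3$. These limits form a function $h$ on $\mathbb T$, with $\|h\|_2^2\le x$. For each $p$ and $u$, we have $Th_n(u_{n,p}+u)\to Th^{(p)}(u)$ weakly in $\mathbb H$, and boundedly.

Let $E_{n,m}$ be the set of points within distance $m$ of one of $u_{n,1},\dots,u_{n,m}$. For fixed $M$, this set contains the first $M$ cells and their neighbors, provided $m$ and then $n$ are large. Hence
$$\lim_m\limsup_n\ \sup_{u\notin E_{n,m}}|Th_n(u)|=0.$$
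Use bounded convergence on $E_{n,m}$, and $\psi(z)=-z^2/2+O(|z|^3)$ on its complement. For $y\in\mathbb H$ we get
$$\int\psi(\langle y,Th_n\rangle)\to\int\psi(\langle y,Th\rangle)-\tfrac12\langle R'y,y\rangle,$$
where, with weak operator limits,
$$R'=R-\int Th\otimes Th=\lim_m\lim_n\int_{E_{n,m}^c}Th_n\otimes Th_n\ \ge0.$$

A window $[u,u+1]$ with $u\notin E_{n,m}$ misses $E_{n,m-1}$. Therefore
$$\int_{E_{n,m}^c}|Th_n|^2\le\|h_n\|_2^2-\int_{E_{n,m-1}}|h_n|^2.$$
Lower semicontinuity gives $\operatorname{tr}R'\le x-\|h\|_2^2$. By (3.2), $J(A+R',h)\le\theta$.

For every $d$, the characteristic function and covariance of $\pi_d\mu_{A_n,h_n}$ converge to those of $\pi_d\mu_{A+R',h}$. An application of (3.3) completes the proof. □

We next work on a finite interval, with time measured in block lengths. For real $L\ge1$, regard $T$ as a contraction from $L^2[0,L+1]$ to $L^2[0,L]$, and put
$$\bar Tf=Tf-L^{-1}\int_0^LTf.$$
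For a Borel set $D\subset[0,L+1]$ of Lebesgue measure $|D|$, let $Q_D=(\bar T1_{D^c})(\bar T1_{D^c})^*$.

**LEMMA 3.3.** *If $\varphi\in C^1[0,1]$ and $\varphi(0)=0$, then, uniformly in $D$ as $L\to\infty$,*
$$\operatorname{tr}\varphi(Q_D)=\frac L{2\pi}\int\varphi(\chi(\omega))\,d\omega+o(L)+O(|D|).$$

**PROOF.** The operator $TT^*$ has kernel $(1-|u-u'|)_+$ on $[0,L]^2$, and trace $L$. Since this kernel has bounded range,
$$\operatorname{tr}(TT^*)^p=\frac L{2\pi}\int\chi^p+O(1)\qquad(p\ge1).$$
Uniform approximation of $\varphi(x)/x$ by polynomials gives the formula for $TT^*$.

The ordered eigenvalues of $Q_D$ are at most those of $TT^*$, and their sum is at least $L-|D|-1$. Since $\varphi$ is Lipschitz, the two traces differ by $O(|D|+1)$. □

Suppose that $h\in L^2([0,L+1];\mathbb R^d)$ vanishes on a unit interval $[b,b+1]$. Define $\tilde h$ on $\mathbb T$ by placing $h1_{[0,b]}$ on the first half-line and $h(L+1-\cdot)1_{[0,L-b]}$ on the second. Then $\|\tilde h\|_2=\|h\|_2$. Also, $T\tilde h$ on $\mathbb T$ and $Th$ on $[0,L]$ have the same distribution under Lebesgue measure, apart from the value zero.

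**LEMMA 3.4.** *Let $k\to\infty$ with $|L-k|\le2$. Let $\eta_k=g_k+Th_k+r_k$ be $\mathbb R^d$-valued functions on $[0,L]$ with integral zero. Suppose that $\|h_k\|_2$ is bounded, that each $h_k$ vanishes on a unit interval, and that*
$$\|g_k\|_\infty\to0,\qquad\int g_kg_k^{\mathsf T}\to A,\qquad\int|g_k||Th_k|\to0,\qquad\|r_k\|_2\to0,$$
*where $\mathcal I(A)<\infty$. If $S_1,\dots,S_k$ are independent and uniform on $[0,L]$, then the $\rho$-distance between the law of $\sum_j\eta_k(S_j)$ and $\mu_{A,\tilde h_k}$ tends to zero.*

**PROOF.** The characteristic function of the sum at $y$ is
$$\Big\{1+L^{-1}\int\psi(y\cdot\eta_k)\Big\}^k=\exp\Big\{\int\psi(y\cdot\eta_k)\Big\}+o(1).$$
Since $|\psi(z+z')-\psi(z)-\psi(z')|\le|zz'|$, the last exponent is
$$-\tfrac12y^{\mathsf T}Ay+\int\psi(y\cdot Th_k)+o(1).$$
Likewise, the covariance of the sum is $A+\int Th_k(Th_k)^{\mathsf T}+o(1)$. By Lemma 3.2, it suffices to consider subsequences along which $\mu_{A,\tilde h_k}$ converges in $\rho$. Along these, the two sequences of laws have the same limit. □

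Let $w$ be a Brownian motion distributed as $W$. We use white noise notation, so that $T(1_D\dot w)(u)=\int_u^{u+1}1_D\,dw$. With $S_j$ as in Lemma 3.4 and independent of $w$, let $\nu_{L,k}$ be the conditional law, given $w$, of
$$\Sigma=k^{-1/2}\sum_{j=1}^k\bar T\dot w(S_j).$$

**THEOREM 3.1.** *Let $\theta,\varepsilon>0$. As $k\to\infty$, uniformly in $|L-k|\le2$:*

(i) $P[\rho(\nu_{L,k},\mathcal C_\theta)>\varepsilon]\le e^{-\theta k+o(k)}$;

(ii) $P[\rho(\nu_{L,k},\mu)<\varepsilon]\ge e^{-\theta k+o(k)}$ *for each $\mu\in\mathcal C_\theta$.*

**PROOF.** It is enough to treat an arbitrary sequence $L=L_k$.

*Reduction to finite dimension.* Consider the seminorm
$$q(w)=(E^*\|\Sigma-\pi_d\Sigma\|^2)^{1/2},$$
where $E^*$ integrates over the $S_j$. For fixed $S_j$, the variable $\Sigma$ is distributed as $\tau Z$ for a scalar $\tau=\tau(S_1,\dots,S_k)$. Taking $w$ real-valued shows that $E^*\tau^2\le1$. Hence $Eq(w)^2\le\varepsilon_d^2$.

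For a path with derivative $f\in L^2([0,L+1];\mathbb H)$, we have
$$q^2\le\varepsilon_d^2E^*|\Sigma|^2\le\varepsilon_d^2\|f\|_2^2/L.$$
Gaussian concentration therefore gives
$$P[\rho(\nu_{L,k},\pi_d\nu_{L,k})>\varepsilon_d+x]\le\exp\{-Lx^2/(2\varepsilon_d^2)\}.$$
For fixed $x>0$ and large $d$, this is at most $e^{-(\theta+1)k}$. By (3.3) and the remarks following it, we may assume that $w$ is standard Brownian motion in $\mathbb R^d$, and replace $\mathcal C_\theta$ by $\mathcal C_\theta^d$.

*Proof of* (i). Divide $[0,L+1]$ into unit cells, the last possibly shorter. Let $o_i$ be the oscillation of $w$ on the $i$th cell. The $o_i$ are independent with uniformly Gaussian tails. Hence there is a $C_0$ such that
$$\sum_io_i^2\le C_0L\tag{3.4}$$
outside an event of probability at most $e^{-\theta k}$. For any union $B$ of cells,
$$\|T(1_B\dot w)\|_2^2\le4\sum_{\text{cells in }B}o_i^2.\tag{3.5}$$

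Suppose that (3.4) holds. Call a cell *large* if $o_i>L^{1/4}$. There are at most $C_0L^{1/2}$ large cells. For some integer $1\le r\le L^{1/4}$, the cells whose index is at distance exactly $r$ from the nearest large cell satisfy $\sum o_i^2\le2C_0L^{3/4}$.

Let $D$ be the union of the cells at distance less than $r$, and let $D'$ consist of $D$ and its adjacent cells. Both sets are empty if there is no large cell. The set $D'$ has at most $3C_0L^{3/4}$ cells. So $D$ belongs to a nonrandom family $\mathcal D$ of cardinality $e^{o(k)}$.

Now fix a nonrandom $D\in\mathcal D$. The squared Hilbert–Schmidt norm of $T1_D$ is at most $|D|$. Let $\Pi$ be the projection in $L^2(D)$ onto the right singular vectors of $T1_D$ whose singular values exceed $L^{-1/16}$. Its rank is $O(L^{7/8})$. Put
$$h_D=k^{-1/2}\Pi\dot w,\qquad g_D=k^{-1/2}\bar T(1_{(D')^c}\dot w),\qquad A_D=\int g_Dg_D^{\mathsf T}.$$

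The norm $\|T(1_D-\Pi)\dot w\|_2$ has mean $O(L^{3/8})$ and Lipschitz constant at most $L^{-1/16}$. Thus
$$\|T(1_D-\Pi)\dot w\|_2\le L^{15/32}\tag{3.6}$$
outside an event of probability at most $\exp(-cL^{17/16})$.

The variables $A_D$ and $h_D$ are independent, and $k\|h_D\|_2^2$ is chi-square with $o(k)$ degrees of freedom. Let $\Theta$ be a symmetric matrix with eigenvalues $t_i<\frac12$, and let $t<\frac12$. By Lemma 3.3, uniformly in $D\in\mathcal D$,
$$\begin{aligned}\log E\exp\{k\operatorname{tr}(\Theta A_D)+kt\|h_D\|_2^2\}&=-\tfrac12\sum_i\operatorname{tr}\log(1-2t_iQ_{D'})+o(k)\\&=k\sum_i\Lambda(t_i)+o(k).\end{aligned}$$
By (3.1), the Legendre transform of the limit is $\mathcal I(A)+x/2$ for $A\ge0$ and $x\ge0$. Its level set
$$\mathcal L=\{(A,x):\mathcal I(A)+x/2\le\theta\}$$
is compact. We apply the Chernoff upper bound in finite dimension [Dembo and Zeitouni (1998), Theorem 4.5.3]; exponential tightness holds because the transform is finite near the origin. For each $\delta>0$, it gives
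$$\operatorname{dist}\big((A_D,\|h_D\|_2^2),\mathcal L\big)\le\delta\tag{3.7}$$
outside an event of probability $e^{-\theta k+o(k)}$, uniformly in $D$. The same is then true for some sequence $\delta=\delta_k\to0$.

By a union bound, outside an event of probability $e^{-\theta k+o(k)}$, (3.4) holds and both (3.6) and (3.7) hold for every $D\in\mathcal D$. Take any sequence of paths with these properties, and for each path take the set $D$ constructed above. Then $k^{-1/2}\bar T\dot w=g_D+Th_D+r_k$, where
$$r_k=k^{-1/2}\bar T(1_{D'\setminus D}\dot w)+k^{-1/2}\bar T(1_D-\Pi)\dot w+(\bar T-T)h_D.$$

We check the conditions of Lemma 3.4. The first two terms of $r_k$ tend to zero in $L^2$, by (3.5), the choice of $r$, and (3.6). The function $Th_D$ is supported on the set $U$ of points $u$ for which $(u,u+1)$ meets $D$, and $|U|=O(L^{3/4})$. So the third term has norm at most $(|U|/L)^{1/2}\|h_D\|_2\to0$.

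Since $(D')^c$ contains no large cell, $\|g_D\|_\infty=O(L^{-1/4})$. On $U$ the function $T(1_{(D')^c}\dot w)$ vanishes. Hence $g_D$ is constant there, and the constant is $O(L^{-1/2})$ by (3.4) and (3.5). It follows that
$$\int|g_D||Th_D|\le C(|U|/L)^{1/2}\|h_D\|_2\to0.$$
Finally, $h_D$ vanishes on a whole unit cell.

By (3.7), every subsequence has a further subsequence along which $(A_D,\|h_D\|_2^2)$ converges to a point of $\mathcal L$. Lemmas 3.4 and 3.2 now give $\rho(\nu_{L,k},\mathcal C_\theta^d)\to0$ along our sequence of paths. As that sequence was arbitrary, (i) follows.

*Proof of* (ii). Let $\mu=\mu_{A,h}$ with $J(A,h)\le\theta$. Truncating $h$ changes $\mu$ arbitrarily little and does not increase $J$. So we may suppose that $h$ has bounded support in finitely many components. Its pieces on full lines can be moved, far apart, onto the first half-line without changing $\mu$ or $J$. Thus $h$ consists of two functions $h^-,h^+$ on the half-lines, both supported in some $[0,b]$. Put
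$$h_k(u)=h^-(u)+h^+(L+1-u),\qquad D=[0,b]\cup[L+1-b,L+1].$$
For large $k$ we have $\tilde h_k=h$. The Cameron–Martin inequality for symmetric sets gives
$$P\big[\|k^{-1/2}T(1_D\dot w)-Th_k\|_2\le k^{-1/4}\big]\ge(1-o(1))\,e^{-k\|h\|_2^2/2}.\tag{3.8}$$

The function $g=k^{-1/2}\bar T(1_{D^c}\dot w)$ is independent of this event. Rotate coordinates so that $A=\operatorname{diag}(a_1,\dots,a_d)$. The $a_i$ are positive, so we can choose $t_i<\frac12$ with $\Lambda'(t_i)=a_i$. Tilt the law of $g$ by the factor $\exp(k\sum_it_i\|g_i\|_2^2)$.

Under the tilted law, the coordinates $g_i$ are independent centered Gaussian processes with covariance operators $k^{-1}Q_D(1-2t_iQ_D)^{-1}$. By Lemma 3.3, the mean of $\int gg^{\mathsf T}$ tends to $A$. The variances of its entries are $O(1/k)$. The tilted covariance is at most a constant times the original one, so Anderson's inequality bounds the tilted mean of $\|g\|_\infty$ by $Ck^{-1/2}E\max_io_i\to0$.

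Hence, for some $\delta_k\to0$, the event
$$\|g\|_\infty\le\delta_k,\qquad\Big\|\int gg^{\mathsf T}-A\Big\|_{\rm op}\le\delta_k\tag{3.9}$$
has tilted probability tending to one. On this event, the density of the original law with respect to the tilted one is
$$\exp\Big\{-k\sum_i[t_ia_i-\Lambda(t_i)]+o(k)\Big\}=e^{-k\mathcal I(A)+o(k)}.$$
So the events in (3.8) and (3.9) occur together with probability at least $e^{-\theta k+o(k)}$. On their intersection, Lemma 3.4 applies to $k^{-1/2}\bar T\dot w$, with $g$ and $h_k$. It gives $\rho(\nu_{L,k},\mu)\to0$ uniformly there. □

## 4. Proofs of the main results

For real $n>\ell>0$ and an integer $k$, let $\Psi(n,\ell,k)$ be the conditional law, given $W$, of
$$(k\ell)^{-1/2}\sum_{i=1}^k(\xi_i-E^*\xi_i),\qquad\xi_i=W((n-\ell)V_i+\ell)-W((n-\ell)V_i).$$
Here the $V_i$ are independent and uniform on $[0,1]$. By Brownian scaling, $\Psi(n,\ell,k)$ is distributed as $\nu_{L,k}$ with $L=n/\ell-1$. Write $\Psi_n=\Psi(n,\ell_n,k_n)$.

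**LEMMA 4.1.** $\rho(\mu_n^*,\Psi_n)\to0$ *almost surely.*

**PROOF.** Realize the bootstrap indices as $S_i=\lfloor(n-\ell+1)V_i\rfloor$. These differ from $(n-\ell)V_i$ by at most one. Almost surely, the oscillations of $W$ on unit subintervals of $[0,n]$ are $O(\log n)$. By (2.1), therefore,
$$\|\ell(H_{S_i}-F)-\xi_i\|=O(n^{1/2}(\log n)^{-\lambda})$$
uniformly in $V_i$. Since $k\ell\sim n$, the distance in the lemma is $O(k_n(\log n)^{-\lambda})$. This tends to zero by (c). □

**LEMMA 4.2.** *If $\theta>\theta_0$, then $\rho(\Psi_n,\mathcal C_\theta)\to0$ almost surely.*

**PROOF.** Fix $\varepsilon>0$ and $\theta'\in(\theta_0,\theta)$. For given $j$ and $k$, consider all pairs $(n,\ell)$ with $2^j\le n<2^{j+1}$ and $\lfloor n/\ell\rfloor=k$. Round $n$ and $\ell$ up to multiples $n'$ and $\ell'$ of $2^jk^{-4}$. There are $O(k^8)$ rounded pairs. They satisfy
$$\ell'/\ell=1+O(k^{-3}),\qquad n'/\ell'=n/\ell+O(k^{-2}).$$

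Let $M$ be the supremum of $\|W\|$ on $[0,2^{j+2}]$, and let $m$ be the modulus of continuity of $W$ on that interval at distance $2^{j+1}k^{-4}$. Using the same $V_i$ in both laws, we obtain
$$\rho(\Psi(n,\ell,k),\Psi(n',\ell',k))\le C2^{-j/2}(km+k^{-2}M).$$
By scaling and Fernique's theorem, the right side exceeds $\varepsilon$ with probability at most $Ck^4e^{-ck^2}$, uniformly in $j$.

Apply Theorem 3.1(i) to each rounded pair. For large $k$, the probability that $\rho(\Psi(n,\ell,k),\mathcal C_\theta)>2\varepsilon$ for some pair under consideration is at most $e^{-\theta'k}$. Summing over $k\ge\kappa_j$ gives $Ce^{-\theta'\kappa_j}$. This is summable in $j$ by (2.2), and the Borel–Cantelli lemma applies. □

**LEMMA 4.3.** *If $0<\theta<\theta_0$ and $\mu\in\mathcal C_\theta$, then $\liminf_n\rho(\Psi_n,\mu)=0$ almost surely.*

**PROOF.** Fix $\varepsilon>0$ and $\theta<\theta_1<\theta_2<\theta_0$. We first select a well-separated set of dyadic scales.

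Since $\kappa_j\to\infty$, we can run through the indices $j$ in nondecreasing order of $\kappa_j$. Accept $j$ if it is at distance at least $\kappa_j$ from every index already accepted. Let $\mathcal J$ be the accepted set. Each rejected $j$ satisfies $\kappa_j\ge\max(\kappa_i,|i-j|)$ for some $i\in\mathcal J$. Hence
$$\infty=\sum_je^{-\theta_2\kappa_j}\le\sum_{i\in\mathcal J}\sum_{r\in\mathbb Z}e^{-\theta_2\max(\kappa_i,|r|)}\le C\sum_{i\in\mathcal J}e^{-\theta_1\kappa_i}.\tag{4.1}$$

Choose $n_j\in[2^j,2^{j+1})$ with $k_{n_j}=\kappa_j$. For $j\in\mathcal J$, let $j'$ be the preceding member of $\mathcal J$ in the natural order. Then $n_{j'}/n_j\le2^{1-\kappa_j}$. Define $\Psi^j$ in the same way as $\Psi_{n_j}$, but from the path $W(u)-W(u\wedge n_{j'})$. The $\Psi^j$, $j\in\mathcal J$, are independent, and
$$\rho(\Psi^j,\Psi_{n_j})\le\delta_j:=C\kappa_jn_j^{-1/2}\sup_{u\le n_{j'}}\|W(u)\|.$$

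Put $B_j=\{\delta_j\le\varepsilon\}$ and $E_j=\{\rho(\Psi^j,\mu)<2\varepsilon\}$. We have
$$P(B_j^c)\le C\exp(-c2^{\kappa_j}/\kappa_j^2).$$
Together with Theorem 3.1(ii), this gives $P(E_j)\ge e^{-\theta_1\kappa_j}$ for large $j\in\mathcal J$. By (4.1) and independence, infinitely many $E_j$ occur almost surely.

The event $B_j$ is independent of the family $\{E_i:i\ge j\}$. In any finite range of indices, decompose $\bigcup E_j$ according to the last $E_j$ that occurs. This shows that
$$P\Big(\bigcup(E_j\cap B_j)\Big)\ge\min_jP(B_j)\;P\Big(\bigcup E_j\Big).$$
Let the upper end of the range tend to infinity, and then the lower end. Since $P(B_j)\to1$, the events $E_j\cap B_j$ occur infinitely often almost surely. On each of them, $\rho(\Psi_{n_j},\mu)<3\varepsilon$. □

**PROOF OF THEOREM 2.1.** By Lemma 3.2, each $\mathcal C_\theta$ is compact, and $\sup_{\mu\in\mathcal C_\theta}\rho(\mu,\mathcal C_{\theta_0})\to0$ as $\theta\downarrow\theta_0$. Lemmas 4.1 and 4.2 therefore give $\rho(\mu_n^*,\mathcal C_{\theta_0})\to0$ almost surely. This finishes the proof if $\theta_0=0$.

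Suppose that $\theta_0>0$ and $J(A,h)\le\theta_0$. For $0<t<1$, the pair $(tA+(1-t)\mathrm{Id},\,th)$ has cost at most $t\theta_0$, by convexity. Its law is that of $\sqrt t\,G_A+\sqrt{1-t}\,Z+tY_h$, with independent terms, and this tends to $\mu_{A,h}$ as $t\uparrow1$. So $\bigcup_{\theta<\theta_0}\mathcal C_\theta$ is dense in $\mathcal C_{\theta_0}$.

Apply Lemma 4.3 to a countable dense subset of this union, and use Lemma 4.1. Since the set of limit points of a sequence is closed, it contains $\mathcal C_{\theta_0}$ almost surely. □

**PROOF OF THEOREM 2.2.** We use two standard facts about a separable Banach space; see Araujo and Giné (1980) and Linde (1986). First, a weak limit of convolution powers whose exponents tend to infinity is infinitely divisible. Second, by the Lévy–Khintchine representation, every infinitely divisible law is a weak limit of shifted compound Poisson laws.

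Each $\Psi_n$ is a $k_n$th convolution power on $\mathbb S$. The set $\mathbb S$ is closed in $D[0,1]$, and its relative topology is the uniform one. By Lemma 4.1 and the first fact, every weak limit point of $\{\mu_n^*\}$ is an infinitely divisible law on $\mathbb S$.

Conversely, Lemmas 4.1 and 4.3 show that the limit points almost surely include the weak closure $\mathcal C_\infty$ of $\bigcup_\theta\mathcal C_\theta$. The operators $A=\delta\pi_d+(\mathrm{Id}-\pi_d)$ have finite cost, and $G_A\to0$ in law as $\delta\to0$ and $d\to\infty$. So $\mathcal C_\infty$ contains the law of every $Y_h$.

On $L^2(\mathbb R;\mathbb H)$, the Fourier multiplier of $T$ vanishes only on a null set, so $T$ has dense range. Hence $\mathcal C_\infty$ contains the law of $\int f\,(dN-du)$ for every $f\in L^2(\mathbb R;\mathbb H)$. Step functions $f$ give all centered compound Poisson laws whose Lévy measures have finite support in $\mathbb H$.

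Adding to the Lévy measure an atom of mass $\delta$ at $-x/\delta$, and letting $\delta\to0$, shifts such a law by any given $x\in\mathbb H$. Since $\mathbb H$ is dense in $\mathbb S$, the set $\mathcal C_\infty$ contains every shifted compound Poisson law on $\mathbb S$. The second fact completes the proof. □

**PROOF OF COROLLARY 2.1.** Convergence in $\rho$ implies uniform convergence of covariance kernels. The kernel of $\mu_{A,h}$ is $\mathcal K_{A+R}$, where $R=\int Th\otimes Th$. By (3.2), $\mathcal I(A+R)\le J(A,h)$. Conversely, each $\mathcal K_A$ is the kernel of $\mu_{A,0}$. This proves (i).

If $\mathcal I(A)\le\theta_0$, then $v_-\mathrm{Id}\le A\le v_+\mathrm{Id}$. Put $f=\mathcal K(t,\cdot)-\mathcal K(s,\cdot)$, so that $|f|^2=\sigma^2(s,t)$. For any $v\in[v_-,v_+]$, the operator that multiplies $f$ by $v$ and fixes its orthogonal complement has cost at most $\theta_0$. Hence the possible values of $\langle Af,f\rangle$ fill the interval in (ii). Lemma 3.1(i) gives $1-v_-\le v_+-1$, and the formula for the upper limit follows.

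For (iii), take $e=\mathcal K(t,\cdot)/\mathcal K(t,t)^{1/2}$ in (2.5). The value of that process at $t$ has third cumulant $x^3\mathcal K(t,t)^{3/2}/2>0$. Along a subsequence converging to (2.5) in $\rho$, the variances converge as well. So the standardized laws have a nonnormal limit.

For (iv), Lemma 3.1 shows that an operator $A$ of finite cost is invertible and that $A-\mathrm{Id}$ is Hilbert–Schmidt. By the Feldman–Hájek theorem, the laws of $G_A$ and $Z$ are equivalent. Since $Y_h$ is independent of $G_A$ and takes values in $\mathbb H$, the Cameron–Martin theorem gives the same conclusion for $G_A+Y_h$. □

**REMARK 4.1.** By Lemma 3.2, $\mathcal C_\theta$ shrinks to the law of $Z$ as $\theta\downarrow0$. Theorem 3.1(i) and Lemma 4.1 therefore show that $\mu_n^*$ converges to that law in probability under (a)–(c), whatever the value of $\theta_0$. In the setting of Theorem 2.2, every sequence of sample sizes fixed in advance thus has a subsequence along which the bootstrap is almost surely consistent. Subsequences chosen after seeing the data produce every infinitely divisible law on $\mathbb S$.

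**REMARK 4.2.** Condition (a) and the upper bound on $k_n$ in (c) enter only through (2.1) and Lemma 4.1. The results hold for any sequence that has an almost sure approximation as in (2.1) with error $o(n^{1/2}/k_n)$, provided $k_n\to\infty$ and $k_n\log n=o(n^{1/2})$. We make no assertion about shorter blocks.
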